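# Moderate deviation expansions for quantum state redistribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum state redistribution moves a register $C$ from a sender who keeps side information $A$ to a receiver who holds side information $B$. We study its one-way communication cost for $n$ copies at purified distance $e^{-na_n^2}$, where $a_n\to0$ and $na_n^2\to\infty$. For protocols assisted by ebits, we determine the rate region up to $o(a_n)$ for every full-rank state that satisfies two explicit single-copy inequalities. These hold on a nonempty open set, and for random full-rank states with probability tending to one as $|A|$ and $|B|$ grow. The coefficient of $a_n$ in the qubit rate is then $\sqrt{V(C|A)}+\sqrt{V(C|B)}$. For arbitrary shared entanglement, we prove two-sided bounds for all full-rank states and exact expansions for two families. In the first family, which contains state splitting, the fluctuations on the two sides add. In the second they subtract. In particular, the standard deviation of the conditional mutual information bounds the coefficient neither from above nor from below, even up to a constant factor. The expansion for general states remains open.

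## I. Overview

In quantum state redistribution, Alice holds the registers $AC$ and Bob holds the register $B$ of a pure state $\psi_{RACB}$. They want to move $C$ to Bob using shared entanglement and one quantum message. Devetak and Yard showed that the optimal rate is $\frac12I(R:C|B)$ qubits per copy [1]. Source coding, state splitting (trivial $B$) and state merging (trivial $A$) are special cases.

A moderate deviation analysis asks how fast this rate can be approached while the error still vanishes. Let $\varepsilon_n=e^{-na_n^2}$ with $a_n\to0$ and $na_n^2\to\infty$. For state splitting, Ramakrishnan, Tomamichel and Berta [2] proved that the optimal cost satisfies

$$
\frac1n q^\star_{\varepsilon_n}(\psi^{\otimes n})=\frac12I(R:C)+a_n\sqrt{V(R:C)}+o(a_n), \tag{1}
$$

and they derived expansions for source coding, channel simulation and channel coding along with it. Later work on these tasks and on state merging has produced error exponents [3, 4], strong converse exponents [5] and second-order expansions [6, 7].

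Much less is known when both parties have side information. There are one-shot bounds and second-order upper bounds [8–11], achievable error exponents [12] and a strong converse [10, 13]. The strong converse exponent is known for a relaxation with non-signalling assistance [14]. We know of no matching converse beyond first order, at vanishing error, that accounts for side information on both sides.

Eq. (1) suggests that the general coefficient is the standard deviation of the conditional mutual information. The bounds of [8–10] instead contain two separately smoothed quantities, and so lead to a sum of two standard deviations. We show that for typical states such a sum is unavoidable. When the shared entanglement consists of ebits, Theorem III.4 gives the optimal qubit rate

$$
\frac12I(R:C|B)+a_n\Big(\sqrt{V(C|A)}+\sqrt{V(C|B)}\Big)+o(a_n), \tag{2}
$$

together with the optimal trade-off against the entanglement cost. The theorem applies when $\psi_{ACB}$ has full rank and satisfies two single-copy inequalities. Proposition III.5 verifies them for classical states, for states with a symmetry that is irreducible on $C$, on an open set, and with high probability for random states with large $|A|$ and $|B|$.

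With arbitrary shared entanglement, as in [2], we bound the coefficient from both sides for every full-rank state (Theorem IV.1). For the random states above, the ratio of the two bounds tends to one. Under a commutation condition and a variance inequality we find the coefficient exactly (Theorem IV.2). It has the form $\sqrt{V_0+(\sigma_A+\sigma_B)^2}$. That theorem holds for a class of states, called rigid, which is wider than the full-rank states, and it contains Eq. (1). If instead $\psi_{RAB}$ is classical, the coefficient has the same form with a minus sign (Theorem V.1). This is a resonance of the kind known from resource interconversion [15]. All results hold for every moderate sequence.

The converse rests on three facts. First, every protocol produces a state on $R^nA^nB^n$ whose marginals on $R^nA^n$ and $R^nB^n$ are nearly correct, together with one classical variable that controls the fluctuations of both parties. Second, this state lies close to a tensor power of a fixed subspace, with a loss independent of $n$. Third, for rigid states, the moderate deviations of a sum of measurement outcomes on that subspace depend only on a first-moment operator and a variance (Lemma III.10). The state need not be a product state. We can therefore replace an observable that neither marginal determines by one that a single marginal does.

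Section II fixes notation. Section III treats protocols assisted by ebits and develops the tools. Section IV treats arbitrary entanglement, Section V treats resonance, and Section VI lists open problems. Appendices A and B contain the deferred proofs.

## II. Notation

### A. Mathematics

Logarithms are to base 2. Throughout, $\{a_n\}$ is a *moderate sequence*, meaning that $a_n>0$, $a_n\to0$ and $na_n^2\to\infty$. We set $\varepsilon_n=e^{-na_n^2}$. The letter $c$ denotes positive constants that do not depend on $n$. We use the classical moderate deviation theorem in the following form. It is proved as in [16, Theorem 3.7.1], by the Gärtner–Ellis theorem.

**Lemma II.1.** *Let $W_n$ be a sum of at most $n$ independent, centered, uniformly bounded random variables, with $\frac1n\operatorname{Var}W_n\to v$. For $x>0$,*

$$
\Pr[W_n\ge2na_nx]=\varepsilon_n^{\,2x^2/v+o(1)}.
$$

*For $v=0$ the exponent tends to infinity.*

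We call a sequence of probabilities *negligible* if it is at most $\varepsilon_n^{2-o(1)}$. For a sequence of real random variables we define

$$
\mathsf m(W_n)=\inf\big\{x\in\mathbb R:\ \Pr[W_n>2na_nx]\text{ is negligible}\big\}.
$$

By the union bound, $\mathsf m(W_n)\le x$ and $\mathsf m(W_n')\le x'$ imply $\mathsf m(W_n+W_n')\le x+x'$. The sums in Lemma II.1 have $\mathsf m(W_n)=\sqrt v$. If $T_n$ is independent of such a sum and $\Pr[T_n\ge2na_n(\tau-o(1))]\ge\frac13$, then

$$
\mathsf m(W_n+T_n)\ge\sqrt v+\tau. \tag{3}
$$

### B. Quantum states and distance measures

All registers are finite-dimensional. For a vector $\chi$, subscripts denote the marginals of $|\chi\rangle\langle\chi|$. We write $\Pr_\chi$ and $\operatorname{Var}_\chi$ for probabilities and variances in this state. The maximally entangled state of Schmidt rank $d$ is $\phi_d$, and $\pi$ denotes a maximally mixed state. For an observable $O$, we write $O^{(n)}$ for its sum over $n$ copies.

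The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and the purified distance between states is $P=\sqrt{1-F^2}$. The Bures distance $b(\rho,\sigma)$ between positive operators is the least Euclidean distance between their purifications. It is a metric with $b(\rho,\sigma)^2\le\|\rho-\sigma\|_1$, and $P\le b$ for states.

### C. Entropic quantities

We fix a pure state $\psi_{RACB}$. Restricting to supports, we assume that $\psi_A$ and $\psi_B$ are invertible. The logarithm of a singular operator is set to zero on its kernel. The two central observables are

$$
X=\log\psi_A-\log\psi_{RB},\qquad Y=\log\psi_B-\log\psi_{RA}.
$$

Both act on $RAB$. Since $\psi$ is pure, $X\psi=(\log\psi_A-\log\psi_{AC})\psi$. Hence the mean and variance of $X$ in $\psi$ are the conditional entropy $S(C|A)$ and the conditional entropy variance $V(C|A)$. Those of $Y$ are $S(C|B)$ and $V(C|B)$. A bar denotes subtraction of the mean in $\psi$. The conditional mutual information and its variance are

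$$
I=I(R:C|B)=S(C|A)+S(C|B),\qquad V(R:C|B)=\operatorname{Var}_\psi(X+Y).
$$

## III. State redistribution assisted by ebits

### A. Task

**Definition III.1 (State redistribution).** A $\{q,\varepsilon\}$-protocol for $\psi$ consists of

1. a register $Q$ with $\log|Q|\le q$ and a resource state $\omega_{KL}$,
2. an encoding channel $\mathcal E_{ACK\to AQ}$,
3. a decoding channel $\mathcal D_{QBL\to CB}$,

such that $P\big((\mathcal D\circ\mathcal E)(\psi\otimes\omega),\psi\big)\le\varepsilon$. The least such $q$ is denoted $q^\star_\varepsilon(\psi)$.

In a $\{q,e,\varepsilon\}$-*ebit protocol*, the resource is $\phi_{d_0}$ and each party outputs an additional register of dimension $d_1\ge1$, where $\log(d_0/d_1)\le e$. The joint output must be within purified distance $\varepsilon$ of $\psi\otimes\phi_{d_1}$.

There is no bound on $d_0$, and both parties may discard registers. We call a pair $(\kappa,\lambda)$ *achievable* if, for all large $n$, there are $\{q_n,e_n,\varepsilon_n\}$-ebit protocols for $\psi^{\otimes n}$ with

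$$
\frac{q_n}n\le\frac I2+\kappa a_n+o(a_n), \tag{4}
$$

$$
\frac{e_n}n\le\frac{S(C|B)-S(C|A)}2+\lambda a_n+o(a_n). \tag{5}
$$

### B. Moderate deviation expansion

Any state on $RAB$ with marginals $\psi_{RA}$ and $\psi_{RB}$ is supported on

$$
\mathcal H_0=(\operatorname{supp}\psi_{RA}\otimes B)\cap(\operatorname{supp}\psi_{RB}\otimes A).
$$

Let $\Pi$ be the projector onto $\mathcal H_0$. We call $O_0=\Pi O\Pi$ the *compression* of an observable $O$ on $RAB$. Define

$$
J_{RA}(O)=\min\big\{\operatorname{Var}_\psi O':\ O'\text{ is an observable on }RA\text{ with }O'_0=O_0\big\},
$$

with value $+\infty$ if there is no such $O'$. Define $J_{RB}$ in the same way.

**Definition III.2 (Rigid states).** The state $\psi$ is *rigid* if at least one of the partial traces $\operatorname{Tr}_A$ and $\operatorname{Tr}_B$ is injective on the operators on $\mathcal H_0$.

Equivalently, compression maps the observables on $RA$, or those on $RB$, onto all observables on $\mathcal H_0$. This property passes to tensor powers. The next lemma, proved in Appendix B, shows that rigidity holds for almost every $\psi_{ACB}$ and makes the definitions explicit.

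**Lemma III.3 (Full-rank states).** *Suppose that $\psi_{ACB}$ has full rank. Then $\psi$ is rigid and $\mathcal H_0=\operatorname{supp}\psi_{RAB}$. For an observable $O$ on $RAB$, put $\delta(O)=\operatorname{Tr}_{RAB}(\bar O|\psi\rangle\langle\psi|)$. Then*

$$
\operatorname{Var}_\psi O_0=\operatorname{Tr}\big(\delta(O)^2\psi_C^{-1}\big),\qquad
J_{RA}(O)=\min_{\hat\delta=\hat\delta^\dagger,\ \operatorname{Tr}_B\hat\delta=\delta(O)}\operatorname{Tr}\big(\hat\delta^{\,2}\psi_{CB}^{-1}\big). \tag{6}
$$

*Moreover, $O_0$ commutes with $\psi_{RAB}$ if and only if $\delta(O)$ commutes with $\psi_C$.*

The choice $\hat\delta=\delta(O)\otimes\tau_B$, for any state $\tau_B$, gives a simple criterion:

$$
\psi_{CB}\ge\eta\,\psi_C\otimes\tau_B\quad\Longrightarrow\quad J_{RA}(O)\le\eta^{-1}\operatorname{Var}_\psi O_0. \tag{7}
$$

We can now state the main result.

**Theorem III.4 (Moderate deviation rate region).** *Let $\psi$ be rigid, and suppose that*

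$$
J_{RA}(X)\le V(C|A)\quad\text{and}\quad J_{RA}(Y)\le V(C|B). \tag{8}
$$

*For every moderate sequence, the pair $(\kappa,\lambda)$ is achievable if and only if*

$$
\kappa\ge\sqrt{V(C|A)}+\sqrt{V(C|B)}\quad\text{and}\quad\kappa+\lambda\ge2\sqrt{V(C|B)}.
$$

The following proposition, also proved in Appendix B, shows how widely the hypothesis holds.

**Proposition III.5 (States covered).** *A full-rank state $\psi_{ACB}$ satisfies Eq. (8) in each of the following cases.*

1. *It is diagonal in a product basis.*
2. *It is invariant under a tensor product of unitary group representations on $A$, $C$ and $B$, and the representation on $C$ is irreducible.*
3. *It lies in a certain open set, which is nonempty whenever $|A|,|B|,|C|\ge2$.*

*Now let $\psi$ be Haar-random with $|R|\ge|ACB|$ and $|C|\ge2$, and let $\min\{|A|,|B|\}\to\infty$. Then Eq. (8) holds with probability tending to one. Furthermore, $\operatorname{Var}_\psi X_0/V(C|A)$ and $\operatorname{Var}_\psi Y_0/V(C|B)$ tend to zero in probability.*

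### C. Technical tools

Only the last lemma of this subsection uses rigidity. A *coupling* of $\psi^{\otimes n}$ is a unit vector $\chi$ on $R^nA^nB^nM$, for some register $M$, such that

$$
\chi_{R^nA^n}=\psi_{RA}^{\otimes n},\qquad\chi_{R^nB^n}=\psi_{RB}^{\otimes n}.
$$

The state $\psi^{\otimes n}$ is itself a coupling, with $M=C^n$.

**Proposition III.6 (Achievability).** *Let $\chi$ be a coupling of $\psi^{\otimes n}$, and let $Z$ be an observable on $M$ with integer spectrum in $[-z_0,z_0]$. Let $r\ge0$ and $\delta\in(0,\frac17)$ satisfy*

$$
\Pr{}_\chi[X^{(n)}-Z>r]\le\delta^2,\qquad\Pr{}_\chi[Y^{(n)}+Z>r]\le\delta^2.
$$

*Then there is a $\{q,7\delta\}$-protocol for $\psi^{\otimes n}$ with $q=r+O\big(\log(n(z_0+1)/\delta)\big)$. If $Z$ equals a constant $z$, there is a $\{q,-z,7\delta\}$-ebit protocol with the same $q$.*

The proof, in Appendix A, combines known methods. It runs the decoupling protocol of [17] coherently over the values of $Z$, and it hides the change in entanglement by embezzling [18], as in [19].

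**Corollary III.7.** *For every fixed $k$, every coupling $\chi$ of $\psi^{\otimes k}$ and every observable $Z$ on $M$,*

$$
\frac1nq^\star_{\varepsilon_n}(\psi^{\otimes n})\le\frac I2+\frac{a_n}{\sqrt k}\Big(\sqrt{\operatorname{Var}_\chi(X^{(k)}-Z)}+\sqrt{\operatorname{Var}_\chi(Y^{(k)}+Z)}\Big)+o(a_n).
$$

**Proof.** Each term of $X+Y$ acts on $RA$ or on $RB$. Hence $X^{(k)}+Y^{(k)}$ has mean $kI$ in every coupling. Take $\lfloor n/k\rfloor$ copies of $\chi$, and send the remaining copies of $C$ uncompressed. Lemma II.1 gives thresholds for the two sums at tail probability $(\varepsilon_n/7)^2$. Shift the summed $Z$ by a constant so that the thresholds agree, round it to integers, and apply Proposition III.6. ∎

In the other direction, every protocol yields an approximate coupling. The weighting by Schmidt coefficients below is familiar from the operator space Grothendieck inequality [20].

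**Proposition III.8 (One-shot converse).** *Given a $\{q,\varepsilon\}$-protocol for $\psi$, there are a register $M$, an observable $Z$ on $M$ and vectors $\alpha,\beta$ on $RABM$ such that*

$$
\alpha_{RB}\le\psi_{RB},\qquad\beta_{RA}\le\psi_{RA},\qquad\langle\beta|\alpha\rangle\ge\sqrt{1-\varepsilon^2}, \tag{9}
$$

$$
\langle\alpha|2^{X-Z}|\alpha\rangle\le2^q,\qquad\langle\beta|2^{Y+Z}|\beta\rangle\le2^q. \tag{10}
$$

*For a $\{q,e,\varepsilon\}$-ebit protocol we also have $Z\ge-e$. In that case there is a probability distribution $s$ such that the component $\beta^z$ of $\beta$ with $Z=z$ satisfies $\beta^z_{RA}\le s(z)\psi_{RA}$.*

**Proof.** Give Alice a purification of the resource, and write $|\omega\rangle=\sum_i\sqrt{p_i}|i\rangle_K|i\rangle_L$. Dilate the channels to isometries $E:ACK\to AQK'$ and $D:QBL\to CBL'$. By Uhlmann's theorem, the final vector has overlap at least $\sqrt{1-\varepsilon^2}$ with $\psi\otimes\vartheta$, for some unit vector $|\vartheta\rangle=\sum_j\sqrt{s_j}|j\rangle_{K'}|j\rangle_{L'}$.

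Let $m=(i,j,k)$ range over the triples with $p_i,s_j>0$, where $k$ labels a basis of $Q$. Put

$$
E_m=\langle j|_{K'}\langle k|_QE|i\rangle_K:AC\to A,\qquad D_m=\langle j|_{L'}D|k\rangle_Q|i\rangle_L:B\to CB,
$$

and define

$$
\alpha=\sum_m\sqrt{p_i}\,E_m\psi\otimes|m\rangle,\qquad\beta=\sum_m\sqrt{s_j}\,D_m^\dagger\psi\otimes|m\rangle,\qquad Z|m\rangle=\log\frac{p_i}{s_j}\,|m\rangle.
$$

Then $\langle\beta|\alpha\rangle$ is the overlap above. Since $E$ and $D$ are contractions, each of the sums

$$
\sum_{j,k}E_m^\dagger E_m,\qquad\sum_{i,k}D_mD_m^\dagger,\qquad\sum_iE_mE_m^\dagger,\qquad\sum_jD_m^\dagger D_m
$$

is at most the identity. The first two bounds give Eq. (9).

The $AC$ marginal of $\psi_{RB}^{-1/2}\psi$ is a projector, so the third bound gives

$$
\langle\alpha|2^{X-Z}|\alpha\rangle=\sum_ms_j\big\|\psi_A^{1/2}E_m\psi_{RB}^{-1/2}\psi\big\|^2\le\sum_{j,k}s_j\operatorname{Tr}\Big(\psi_A\sum_iE_mE_m^\dagger\Big)\le|Q|.
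$$

The fourth bound gives the other inequality in Eq. (10) in the same way.

For an ebit protocol, $p_i=1/d_0$, and we may take $\vartheta=\phi_{d_1}\otimes\vartheta'$. Thus $s_j\le1/d_1$ and $Z\ge-e$. Moreover, $Z$ depends only on $j$. By the second bound, the component of $\beta$ with a given $j$ has $RA$ marginal at most $s_j\psi_{RA}$. ∎

We next move the approximate coupling into $\mathcal H_0^{\otimes n}$. The argument is the one by which maximal correlation tensorizes [21].

**Lemma III.9 (Reduction to the common support).** *Suppose that $\{q_n,\varepsilon_n\}$-protocols for $\psi^{\otimes n}$ satisfy Eq. (4) along an infinite set of blocklengths. Along this set, there are unit vectors $\chi_n\in\mathcal H_0^{\otimes n}\otimes M_n$ and observables $Z_n$ on $M_n$ with the following properties.*

*(a) For every event determined by a measurement on $R^nA^n$, or by one on $R^nB^n$,*

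$$
\Big|\sqrt{\Pr{}_{\chi_n}}-\sqrt{\Pr{}_{\psi^{\otimes n}}}\Big|\le c\,\varepsilon_n.
$$

*(b) In the states $\chi_n$, we have $\mathsf m(\bar X^{(n)}-Z_n)\le0$ and $\mathsf m(\bar Y^{(n)}+Z_n)\le\kappa$.*

*(c) Suppose that the protocols are ebit protocols satisfying Eq. (5). Then $\mathsf m(\bar Y^{(n)})\le(\kappa+\lambda)/2$. Also, (a) extends to events determined jointly by $R^nA^n$ and $Z_n$, where in the second probability $Z_n$ is drawn independently from a distribution $s_n$.*

**Proof.** Apply Proposition III.8 to $\psi^{\otimes n}$. By Eq. (9), $\|\alpha-\beta\|^2\le2\varepsilon_n^2$, and both squared norms lie in $[1-\varepsilon_n^2,1]$.

Let $P_1$ and $P_2$ be the support projectors of $\psi_{RB}$ and $\psi_{RA}$, viewed as operators on $RAB$. Then $P_1P_2=\Pi\oplus T$ with $t=\|T\|_\infty<1$. Expanding the tensor power gives

$$
\big\|(P_1P_2)^{\otimes n}-\Pi^{\otimes n}\big\|_\infty\le t.
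$$

The vector $\alpha$ lies in the range of $P_1^{\otimes n}$, and $\beta$ lies in that of $P_2^{\otimes n}$. Their components $\alpha^\perp,\beta^\perp$ orthogonal to $\mathcal H_0^{\otimes n}$ therefore satisfy $|\langle\alpha^\perp|\beta^\perp\rangle|\le t\|\alpha^\perp\|\|\beta^\perp\|$. Consequently

$$
(1-t)\big(\|\alpha^\perp\|^2+\|\beta^\perp\|^2\big)\le\|\alpha-\beta\|^2\le2\varepsilon_n^2.
$$

Let $\chi_n$ be the normalization of $\Pi^{\otimes n}\beta$. It is within $O(\varepsilon_n)$ of both $\alpha$ and $\beta$. Square roots of probabilities thus change by $O(\varepsilon_n)$ between these three vectors.

The marginal inequalities of Proposition III.8 have trace deficit at most $\varepsilon_n^2$. This proves (a) and its extension in (c). For (b), set

$$
Z_n=Z+q_n+2\log(1/\varepsilon_n)-nS(C|A).
$$

Markov's inequality and Eq. (10) give

$$
\Pr{}_\alpha[\bar X^{(n)}-Z_n>0]\le\varepsilon_n^2,\qquad\Pr{}_\beta\big[\bar Y^{(n)}+Z_n>2q_n-nI+4\log(1/\varepsilon_n)\big]\le\varepsilon_n^2.
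$$

Since $\log(1/\varepsilon_n)=o(na_n)$, this proves (b). Finally, $Z\ge-e_n$ and Eq. (10) imply

$$
\Pr{}_\beta\big[Y^{(n)}>q_n+e_n+2\log(1/\varepsilon_n)\big]\le\varepsilon_n^2,
$$

which proves the rest of (c). ∎

Neither $X$ nor $Y$ acts on $RA$ or $RB$ alone, so property (a) says nothing directly about their tails. The next lemma bridges this gap.

A *$k$-statistic* is a POVM $\mu$ on $\mathcal H_0^{\otimes k}$ with bounded real outcomes. Its moment operators are $\mu_j=\int y^j\mu(\mathrm dy)$. We write $v(\mu)$ for the variance of its outcome in $\psi^{\otimes k}$, divided by $k$. We write $\Sigma_n(\mu)$ for the sum of its outcomes on $\lfloor n/k\rfloor$ disjoint blocks. For example, measuring an observable $O$ on $RAB$ defines a $1$-statistic with $\mu_1=O_0$ and $v(\mu)=\operatorname{Var}_\psi O$. Summing $k$ outcomes turns it into a $k$-statistic.

**Lemma III.10 (Exchange of statistics).** *Let $\psi$ be rigid. Let the unit vectors $\chi_n\in\mathcal H_0^{\otimes n}\otimes M_n$ satisfy Lemma III.9(a), and let $Z_n$ be any observables on $M_n$. If two $k$-statistics satisfy $\mu_1=\mu_1'$, then in the states $\chi_n$,*

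$$
\mathsf m\big(\Sigma_n(\mu')-Z_n\big)\le\mathsf m\big(\Sigma_n(\mu)-Z_n\big)+\sqrt{\max\{v(\mu')-v(\mu),0\}}.
$$

The proof uses Lindeberg's replacement method [22]. The difficulty is that the second-moment operators may differ, while the conditional state of a single block is arbitrary. We compensate for the difference by measuring it on a small fraction of the blocks.

**Proof.** *Step 1: equal variances.* Suppose that $v(\mu')>v(\mu)$. Add to each outcome of $\mu$ an independent random sign times $\sqrt{k(v(\mu')-v(\mu))}$. This raises $\mathsf m$ by at most $\sqrt{v(\mu')-v(\mu)}$. If $v(\mu')<v(\mu)$, add such noise to $\mu'$ instead. This cannot lower $\mathsf m$, because the total noise is nonnegative with probability at least $\frac12$. We may therefore assume that the variances agree.

By rigidity, there is an observable $O$ on $R^kA^k$, or on $R^kB^k$, whose compression is $\mu_2-\mu_2'$. Its mean in $\psi^{\otimes k}$ is zero.

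*Step 2: hybrid experiments.* Fix $p\in(0,\frac12)$ and put $N=\lfloor n/k\rfloor$. We define two procedures. Each acts on one block and returns a bounded pair $(y,w)$.

- *Old procedure.* With probability $1-p$, measure $\mu$, let $y$ be the outcome divided by $1-p$, and set $w=0$. Otherwise return $(0,0)$.
- *New procedure.* With probability $1-p$, do the same with $\mu'$. Otherwise measure $O$, let $w$ be the outcome divided by $p(1-p)$, and set $y=0$.

In both procedures $yw=0$. For every state $\tau$ on $\mathcal H_0^{\otimes k}$, both give

$$
\mathbb E\,y=\operatorname{Tr}(\tau\mu_1),\qquad\mathbb E\,(y^2+w)=\frac{\operatorname{Tr}(\tau\mu_2)}{1-p}. \tag{11}
$$

In experiment $j\in\{0,\dots,N\}$ we measure $Z_n$, apply the new procedure to the first $j$ blocks, and apply the old procedure to the others. Let $T_j=\sum y-Z_n$ and $D_j=\sum w$.

Experiment $0$ can be realized by measuring $\mu$ on all blocks and then deleting outcomes at random. Conditionally on the outcomes, $T_0-(\Sigma_n(\mu)-Z_n)$ is a sum of bounded, independent, centered variables with total variance $O(pn)$. The same holds for $T_N$ and $\mu'$. Bernstein's inequality thus gives

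$$
\mathsf m(T_0)\le\mathsf m(\Sigma_n(\mu)-Z_n)+c_0\sqrt p,\qquad\mathsf m(\Sigma_n(\mu')-Z_n)\le\mathsf m(T_N)+c_0\sqrt p,
$$

with $c_0$ independent of $p$. It remains to prove $\mathsf m(T_N)\le\mathsf m(T_0)$ for each fixed $p$.

*Step 3: a test function.* Fix $x>\mathsf m(T_0)$ and $\gamma>0$. Let $\Phi$ be the standard normal distribution function, and let $[d]$ be $d$ clipped to the interval $[-\gamma^2n/2,\gamma^2n/2]$. Define

$$
u(t,d)=\varepsilon_n^2+\Phi(\xi),\qquad\xi=\frac{t-2na_n(x+2\gamma)}{\sqrt{\gamma^2n+[d]}}.
$$

For $|d|<\gamma^2n/2$, this function solves the heat equation $\partial_du=\frac12\partial_t^2u$. For $1\le l\le4$ and large $n$, we have

$$
|\partial_t^lu|\le c\,n^{-l/2}(1+|\xi|)^{l-1}e^{-\xi^2/2}\le c'\,a_n^l\,u. \tag{12}
$$

For $|\xi|\le3\sqrt n\,a_n$, the second inequality follows from $e^{-\xi^2/2}\le c(1+|\xi|)\Phi(\xi)$. For larger $|\xi|$, the middle expression is at most $c\,n^{-l/2}e^{-\xi^2/4}\le c\,a_n^l\varepsilon_n^2$.

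Suppose that $|d|\le\gamma^2n/4$. By Eq. (12), bounded displacements change $u$ by a bounded factor. For bounded $(y,w)$ with $yw=0$, Taylor's theorem and the heat equation give

$$
u(t+y,d+w)=u+y\,\partial_tu+\tfrac12(y^2+w)\,\partial_t^2u+O(a_n^3u), \tag{13}
$$

where the right side is evaluated at $(t,d)$. For arbitrary $d$, both $|\partial_t^2u|$ and the Lipschitz constant of $u$ in $d$ are $O(1/n)$. Hence

$$
u(t+y,d+w)=u+y\,\partial_tu+O(1/n). \tag{14}
$$

*Step 4: replacement.* Experiments $j-1$ and $j$ differ only on block $j$. Condition on $Z_n$ and on the results from all other blocks, and let $(t,d)$ be their total contribution. The conditional state of block $j$ is supported on $\mathcal H_0^{\otimes k}$. By Eq. (11), the explicit terms of Eqs. (13) and (14) have the same conditional expectation in both experiments. Therefore

$$
\mathbb E\,u(T_j,D_j)\le(1+c\,a_n^3)\,\mathbb E\,u(T_{j-1},D_{j-1})+\frac cn\Pr\big[|d|>\gamma^2n/4\big].
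$$

The variable $d$ is determined by the measurements of $O$ alone. In $\psi^{\otimes n}$, it is a sum of bounded, independent, centered variables, so the last event has exponentially small probability. By Lemma III.9(a), its probability in $\chi_n$ is $O(\varepsilon_n^2)$, uniformly in $j$. Iterating gives

$$
\mathbb E\,u(T_N,D_N)\le e^{c\,na_n^3}\big(\mathbb E\,u(T_0,0)+O(\varepsilon_n^2)\big).
$$

The prefactor is $\varepsilon_n^{-o(1)}$, and

$$
\mathbb E\,u(T_0,0)\le\varepsilon_n^2+\Pr[T_0>2na_nx]+\Phi(-4\sqrt n\,a_n)
$$

is negligible. Since $u\ge\frac12$ whenever $t>2na_n(x+2\gamma)$, we conclude that $\mathsf m(T_N)\le x+2\gamma$. Now let $\gamma\downarrow0$ and $x\downarrow\mathsf m(T_0)$. ∎

### D. Proof of Theorem III.4

*Achievability.* Let $(\kappa,\lambda)$ satisfy both inequalities, and fix $\gamma>0$. Put

$$
x_n=nS(C|A)+2na_n\big(\sqrt{V(C|A)}+\gamma\big),\qquad y_n=nS(C|B)+2na_n\big(\sqrt{V(C|B)}+\gamma\big).
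$$

By Lemma II.1, for large $n$ the events $X^{(n)}>x_n$ and $Y^{(n)}>y_n$ each have probability at most $(\varepsilon_n/7)^2$ in $\psi^{\otimes n}$. Set

$$
r=\frac n2I+na_n(\kappa+2\gamma)+1,\qquad z=\lfloor r-y_n\rfloor.
$$

Then $x_n-z\le r$ and $y_n+z\le r$. Proposition III.6 with $\chi=\psi^{\otimes n}$ gives an ebit protocol with $q_n=r+o(na_n)$ and

$$
e_n=-z\le\frac n2\big(S(C|B)-S(C|A)\big)+na_n\big(2\sqrt{V(C|B)}-\kappa\big).
$$

Letting $\gamma$ tend to zero sufficiently slowly proves achievability.

*Converse.* Take $\chi_n$, $Z_n$ and $s_n$ from Lemma III.9. By Eq. (8), some observable on $RA$ has the same compression as $\bar X$ and variance at most $V(C|A)$. Measure it, and add independent centered noise to raise the variance to exactly $V(C|A)$. Call this statistic $\mu^X$, and define $\mu^Y$ likewise. Lemmas III.9 and III.10 give

$$
\mathsf m(\Sigma_n(\mu^X)-Z_n)\le0,\qquad\mathsf m(\Sigma_n(\mu^Y)+Z_n)\le\kappa,\qquad\mathsf m(\Sigma_n(\mu^Y))\le\frac{\kappa+\lambda}2.
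$$

All three variables are determined by $R^nA^n$ and $Z_n$. By Lemma III.9(c), the bounds therefore remain true in $\psi^{\otimes n}$, with $Z_n$ drawn independently from $s_n$. The third bound becomes $2\sqrt{V(C|B)}\le\kappa+\lambda$.

For the other two bounds, let $z_n$ be a median of $s_n$. Pass to a subsequence on which $z_n/(2na_n)$ tends to some $\zeta\in[-\infty,\infty]$. Eq. (3) shows that $\zeta$ is finite and that

$$
\sqrt{V(C|A)}-\zeta\le0,\qquad\sqrt{V(C|B)}+\zeta\le\kappa.
$$

Adding these inequalities completes the proof. ∎

## IV. Arbitrary shared entanglement

With a general resource state, the variable $Z$ can be correlated with the source. For rigid states, it can follow only the fluctuations that take place within $\mathcal H_0$. We accordingly define

$$
\sigma_A=\|(1-\Pi)X\psi\|,\qquad\sigma_B=\|(1-\Pi)Y\psi\|,\qquad V_0=\operatorname{Var}_\psi(X_0+Y_0).
$$

By orthogonality, $V(C|A)=\sigma_A^2+\operatorname{Var}_\psi X_0$ and $V(C|B)=\sigma_B^2+\operatorname{Var}_\psi Y_0$.

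**Theorem IV.1 (Bounds for all rigid states).** *Let $\psi$ be rigid. For every moderate sequence,*

$$
\sigma_A+\sigma_B-o(1)\le\frac1{a_n}\Big(\frac1nq^\star_{\varepsilon_n}(\psi^{\otimes n})-\frac I2\Big)\le\sqrt{V(C|A)}+\sqrt{V(C|B)}+o(1).
$$

For the random states of Proposition III.5, the ratio of the two coefficients tends to one in probability. For such states, general resource states improve the coefficient in Eq. (2) by only a vanishing fraction.

**Proof.** The upper bound is Corollary III.7 with $\chi=\psi$ and $Z=0$. For the lower bound, suppose that Eq. (4) holds along a subsequence, and take $\chi_n$ and $Z_n$ from Lemma III.9.

We first show that $\bar X_0^{(n)}/(na_n)\to0$ in probability. By rigidity, some observable $O$ on $RA$ or on $RB$ has compression $\bar X_0$. It satisfies $\operatorname{Var}_\psi O\ge\operatorname{Var}_\psi X_0$. For fixed $\gamma\in(0,1)$, property (a) remains true when $a_n$ is replaced by $\gamma a_n$. Apply Lemma III.10 for this smaller sequence to $\pm O$ and $\pm\bar X_0$. Together with (a), it gives

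$$
\Pr{}_{\chi_n}\Big[|\bar X_0^{(n)}|>2\gamma na_n\big(\sqrt{\operatorname{Var}_\psi O}+1\big)\Big]\to0.
$$

Since $\gamma$ is arbitrary, the claim follows. The same argument applies to $\bar Y_0$.

Now measure $\bar X_0$ and add an independent random sign times $\sigma_A$. This statistic has the same first-moment operator and variance as $\bar X$. Writing $W_n$ for a sum of $n$ independent signs, Lemma III.10 gives

$$
\mathsf m\big(\sigma_AW_n+\bar X_0^{(n)}-Z_n\big)\le0,\qquad\mathsf m\big(\sigma_BW_n+\bar Y_0^{(n)}+Z_n\big)\le\kappa.
$$

Let $\zeta$ be a subsequential limit of medians of $Z_n/(2na_n)$. Eq. (3) yields $\sigma_A-\zeta\le0$ and $\sigma_B+\zeta\le\kappa$. Hence $\kappa\ge\sigma_A+\sigma_B$. ∎

To obtain an exact coefficient, choose $\theta\in[0,1]$ with $\sigma_A=\theta(\sigma_A+\sigma_B)$, and put

$$
G=(1-\theta)\bar X_0-\theta\,\bar Y_0,\qquad\kappa_+=\sqrt{V_0+(\sigma_A+\sigma_B)^2}.
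$$

**Theorem IV.2 (Exact expansion).** *Let $\psi$ be rigid. Suppose that $G$ commutes with $\psi_{RAB}$ and that*

$$
\min\{J_{RA}(X+Y),\,J_{RB}(X+Y)\}\le\kappa_+^2. \tag{15}
$$

*Then, for every moderate sequence,*

$$
\frac1nq^\star_{\varepsilon_n}(\psi^{\otimes n})=\frac12I(R:C|B)+a_n\sqrt{V_0+(\sigma_A+\sigma_B)^2}+o(a_n).
$$

**Proof.** Put $\Xi=\bar X_0+\bar Y_0$, so that $\bar X_0=\theta\Xi+G$ and $\bar Y_0=(1-\theta)\Xi-G$.

*Achievability.* Choose a Schmidt basis of $\psi$ across $RAB:C$ that consists of eigenvectors of $G$. It defines an observable $Z$ on $C$ with $Z\psi=G\psi$. Then

$$
(\bar X-Z)\psi=\theta\,\Xi\psi+(1-\Pi)X\psi.
$$

The two terms are orthogonal, so $\operatorname{Var}_\psi(X-Z)=\theta^2V_0+\sigma_A^2=\theta^2\kappa_+^2$. Likewise $\operatorname{Var}_\psi(Y+Z)=(1-\theta)^2\kappa_+^2$. Corollary III.7 gives the coefficient $\kappa_+$.

*Converse.* We want to add the two bounds of Lemma III.9(b) so that $Z_n$ cancels. Since $X$ and $Y$ need not commute, we first construct jointly measurable substitutes.

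Let $g$ be the indicator function of $[-h,h]$, divided by $\sqrt{2h}$. On $k$ copies, perform the measurement with Kraus operators $g(s-G^{(k)})$ and outcome $s$. The first-moment operator of $s$ is $G^{(k)}$.

Decompose $\Xi=\sum_\nu\Xi_\nu$ with $[G,\Xi_\nu]=\nu\,\Xi_\nu$. In the Heisenberg picture, and for large $h$, this measurement multiplies $\Xi_\nu$ on each copy by

$$
\int g(s)g(s+\nu)\,\mathrm ds=1-\frac{|\nu|}{2h}.
$$

Define $\Xi'=\sum_\nu(1-|\nu|/2h)^{-1}\Xi_\nu$, and follow the first measurement by a measurement of $\Xi'^{(k)}$. Its outcome $\xi$ has first-moment operator exactly $\Xi^{(k)}$. With a single independent random sign $\epsilon$, set

$$
\hat x=\theta\xi+s+\sigma_A\sqrt k\,\epsilon,\qquad\hat y=(1-\theta)\xi-s+\sigma_B\sqrt k\,\epsilon.
$$

These are $k$-statistics with first-moment operators $\bar X_0^{(k)}$ and $\bar Y_0^{(k)}$.

We compute their variances in $\psi^{\otimes k}$. Because $G$ commutes with $\psi_{RAB}$, the pair $(s,\xi)$ has the law of $(\sum_ig_i+\upsilon,\sum_i\xi_i)$. Here the pairs $(g_i,\xi_i)$ are independent outcomes of measuring first $G$ and then $\Xi'$ on one copy, and $\upsilon$ is independent and uniform on $[-h,h]$. Therefore

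$$
v(\hat x)=\operatorname{Var}_\psi(\theta\Xi'+G)+\frac{h^2}{3k}+\sigma_A^2,\qquad v(\hat x+\hat y)=\operatorname{Var}_\psi\Xi'+(\sigma_A+\sigma_B)^2,
$$

with a similar formula for $v(\hat y)$.

Fix $\gamma>0$. Take $h$ large and then $k$ large, so that $v(\hat x)$, $v(\hat y)$ and $v(\hat x+\hat y)$ are within $\gamma^2$ of $V(C|A)$, $V(C|B)$ and $\kappa_+^2$, respectively. Suppose that Eq. (4) holds along a subsequence. Lemmas III.9 and III.10 give

$$
\mathsf m(\Sigma_n(\hat x)-Z_n)\le\gamma,\qquad\mathsf m(\Sigma_n(\hat y)+Z_n)\le\kappa+\gamma.
$$

These two variables have a joint distribution, so $\mathsf m(\Sigma_n(\hat x+\hat y))\le\kappa+2\gamma$.

By Eq. (15), a measurement on $RA$ or on $RB$, followed by added noise, gives a statistic $\mu'$ with first-moment operator $\Xi$ and variance $\kappa_+^2$. One more use of Lemma III.10 yields $\mathsf m(\Sigma_n(\mu'))\le\kappa+3\gamma$. By Lemma III.9(a), the left side has the same value as in $\psi^{\otimes n}$, namely $\kappa_+$. Let $\gamma\downarrow0$. ∎

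**Special cases.** If $B$ is trivial, then $\mathcal H_0=\operatorname{supp}\psi_{RA}$, the state is rigid and $\sigma_B=0$. We may take $\theta=1$, so $G=-\bar Y_0$ commutes with $\psi_{RA}$. Also $J_{RA}(X+Y)=V_0$, so Eq. (15) holds. Since $\kappa_+^2=\operatorname{Var}_\psi(X+Y)=V(R:C)$, we recover Eq. (1). State merging is symmetric.

For full-rank $\psi_{ACB}$, Lemma III.3 shows that the commutation condition is automatic when $\psi_C$ is maximally mixed. Both conditions hold in cases 1 and 2 of Proposition III.5, as shown in Appendix B. In the classical case, write $x=-\log p(c|a)$ and $y=-\log p(c|b)$. The coefficient is then given by

$$
\kappa_+^2=\operatorname{Var}\,\mathbb E[x+y\,|\,c]+\Big(\sqrt{\mathbb E\operatorname{Var}(x|c)}+\sqrt{\mathbb E\operatorname{Var}(y|c)}\Big)^2. \tag{16}
$$

**Example IV.3.** Let $c$ be uniform on $\mathbb Z_3$, and let $a=c+j$ and $b=c+j'$, where $(j,j')$ is independent of $c$. With probability $1-\eta$, the pair $(j,j')$ is uniform on the four pairs with exactly one zero entry. With probability $\eta>0$, its entries are independent with law $(\frac12,\frac14,\frac14)$.

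This distribution has full support. Each of $x$ and $y$ is uniform on $\{1,2\}$ and independent of $c$. Thus $\kappa_+=1$ for every $\eta>0$, whereas $V(R:C|B)=\eta/2$.

## V. Resonance

When a state has many couplings, a protocol can choose one in which the fluctuations of the two parties cancel. The next theorem determines the full effect of this freedom for a second family.

Let $\psi_{RAB}$ be diagonal in a product basis, with distribution $p(r,a,b)$, and let $C$ purify it. Put $u_A=-\log p(r|a)$ and $u_B=-\log p(r|b)$, and define

$$
V_R=\operatorname{Var}\,\mathbb E[u_A+u_B\,|\,r],\qquad\tau_A^2=\mathbb E\operatorname{Var}(u_A|r),\qquad\tau_B^2=\mathbb E\operatorname{Var}(u_B|r).
$$

**Theorem V.1 (Resonance).** *For every such state and every moderate sequence,*

$$
\frac1nq^\star_{\varepsilon_n}(\psi^{\otimes n})=\frac12I(R:C|B)+a_n\sqrt{V_R+(\tau_A-\tau_B)^2}+o(a_n).
$$

**Proof.** Here $X$ and $Y$ are diagonal. On $\mathcal H_0$ we have $\bar X+\bar Y=f+g_A+g_B$, where

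$$
f=\mathbb E[u_A+u_B|r]-I,\qquad g_A=u_A-\mathbb E[u_A|r],\qquad g_B=u_B-\mathbb E[u_B|r].
$$

*Achievability.* Conditionally on $r^k$, couple the laws $p(a^k|r^k)$ and $p(b^k|r^k)$ so that $g_A^{(k)}$ and $-g_B^{(k)}$ are nondecreasing functions of one uniform random variable. Let $\chi$ purify this distribution, with a copy of $(r^k,a^k,b^k)$ in $M$. Let $Z$ be the value of $X^{(k)}$ computed from that copy. Then $\operatorname{Var}_\chi(X^{(k)}-Z)=0$ and

$$
\operatorname{Var}_\chi(Y^{(k)}+Z)=kV_R+\mathbb E\big(g_A^{(k)}+g_B^{(k)}\big)^2.
$$

For almost every sequence $r_1,r_2,\dots$, the conditional laws of $g_A^{(k)}/\sqrt k$ and $-g_B^{(k)}/\sqrt k$ converge to centered normal laws with variances $\tau_A^2$ and $\tau_B^2$. Their second moments converge as well, so their quantile functions converge in $L^2$. By bounded convergence, the last expectation is $k(\tau_A-\tau_B)^2+o(k)$. Apply Corollary III.7 and let $k\to\infty$.

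*Converse.* Suppose that Eq. (4) holds along a subsequence. Since $X$ and $Y$ commute, Lemma III.9(b) gives

$$
\mathsf m\big(f^{(n)}+g_A^{(n)}+g_B^{(n)}\big)\le\kappa.
$$

By symmetry, assume that $\tau_A\ge\tau_B$. Fix $s,t>0$ with $s^2+t^2<1$, and fix $t'>t$. Let $\mathcal R$ be the event that $f^{(n)}\ge2na_ns\sqrt{V_R}$ and that the type of $r^n$ is within $\sqrt{a_n}$ of its mean. The type condition fails with probability $O(e^{-cna_n})$, which is smaller than every fixed power of $\varepsilon_n$. Define

$$
\mathcal A=\mathcal R\cap\{g_A^{(n)}\ge2na_nt\tau_A\},\qquad\mathcal B=\mathcal R\cap\{g_B^{(n)}<-2na_nt'\tau_B\}.
$$

Apply Lemma II.1 first to $f^{(n)}$, and then conditionally on $r^n\in\mathcal R$. In the state $\psi^{\otimes n}$ this gives

$$
\Pr[\mathcal A]\ge\varepsilon_n^{2(s^2+t^2)+o(1)},\qquad\Pr[\mathcal B]\le\varepsilon_n^{2(t'^2-t^2)-o(1)}\Pr[\mathcal A].
$$

These bounds also hold when some of the variances vanish, because the corresponding sums are then identically zero.

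The event $\mathcal A$ is determined by $R^nA^n$, and $\mathcal B$ is determined by $R^nB^n$. By Lemma III.9(a), the probability of $\mathcal A\setminus\mathcal B$ in $\chi_n$ is therefore not negligible. Hence

$$
\kappa\ge s\sqrt{V_R}+t\tau_A-t'\tau_B.
$$

Let $t'\downarrow t$ and optimize over $(s,t)$. ∎

**Example V.2.** Let $r$ be a uniform bit. Let $a$ and $b$ be the outputs of two independent binary symmetric channels with input $r$ and the same crossover probability in $(0,\frac12)$. Then $V_R=0$ and $\tau_A=\tau_B$, so the coefficient vanishes. Yet $V(R:C|B)=2\tau_A^2>0$.

Together, Examples IV.3 and V.2 show that no positive constant multiple of $\sqrt{V(R:C|B)}$ bounds the coefficient from above for all states, and none bounds it from below.

## VI. Conclusion

We have obtained exact moderate deviation expansions for state redistribution with side information on both sides. For protocols assisted by ebits, the rate region is determined for all rigid states that satisfy Eq. (8). These include most full-rank states with large $A$ and $B$. For arbitrary entanglement, the coefficient is determined under the hypotheses of Theorem IV.2 or Theorem V.1, and it is bounded from both sides for every rigid state.

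We have not determined the expansion for all states. It is not clear whether the variance conditions in Eqs. (8) and (15) can be removed for rigid states. When the operator $G$ does not commute with $\psi_{RAB}$, the best choice of $Z$ may be a collective observable on many copies. Theorem V.1 shows that a general formula must also account for the choice of coupling.

Our converse uses that communication runs in one direction, and it would be interesting to know how interaction changes the coefficient. Finally, our one-shot bounds lose $O(\log(1/\varepsilon))$ qubits. This loss is harmless for moderate deviations, but it would have to be removed to obtain an exact error exponent at a fixed rate.

## Appendix A: Proof of Proposition III.6

We omit the superscript $n$ on registers and write $\psi$ for $\psi^{\otimes n}$. We use the following form of the decoupling theorem [23]. Let $\eta_{M_1M_2E}$ be a subnormalized state with $\eta\le t\,1_{M_1M_2}\otimes\sigma_E$ for a state $\sigma_E$. Then a Haar-random unitary $U$ on $M_1M_2$ satisfies

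$$
\mathbb E\,\big\|\operatorname{Tr}_{M_2}(U\eta U^\dagger)-\pi_{M_1}\otimes\eta_E\big\|_1\le\sqrt{t\,|M_1|/|M_2|}. \tag{17}
$$

*Truncation.* Let $\alpha$ and $\beta$ be the projections of $\chi$ onto the spectral subspaces $X^{(n)}-Z\le r$ and $Y^{(n)}+Z\le r$. Both are within $\delta$ of $\chi$. A superscript $z$ denotes the component with $Z=z$. Let $\nu$ bound the numbers of distinct eigenvalues of $\psi_A$ and $\psi_B$. It is polynomial in $n$.

Write $\psi_A=\sum_aaP_a$, and let $R_a$ be the spectral projector of $\psi_{RB}$ onto $[2^{-r-z}a,\infty)$. Then $\alpha^z=\sum_aP_aR_a\chi^z$. Since $\chi^z_A\le\psi_A$, the $RBM$ marginal of $P_a\chi^z$ has operator norm at most $a$. Cross terms vanish when $A$ is traced out, so

$$
\alpha^z_{RBM}\le\sum_aaR_a\otimes1_M\le\nu\,2^{r+z}\,\psi_{RB}\otimes1_M.
$$

In the same way, $\beta^z_{RAM}\le\nu\,2^{r-z}\,\psi_{RA}\otimes1_M$.

*Decoupling.* Let $L_\ell$ and $K'_\ell$ have dimension $2^\ell$, and set

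$$
|Q_0|=\big\lceil4\nu\,2^r(2z_0+1)^2\delta^{-4}\big\rceil.
$$

Take $N=\lceil2z_0/\delta^2\rceil+1$ consecutive values of $\ell$. Choose them so large that $\ell\ge z_0$ and that $M$ embeds in every $Q_0L_\ell K'_{\ell+z}$.

Apply Eq. (17) to $\alpha^z$, keeping $L_\ell$, and to $\beta^z$, keeping $K'_{\ell+z}$. Both bounds equal $\sqrt{\nu2^r/|Q_0|}$. Hence there are isometries $U_{\ell,z}:M\to Q_0L_\ell K'_{\ell+z}$ with

$$
\big\|(U_{\ell,z}\alpha^z)_{RBL_\ell}-\alpha^z_{RB}\otimes\pi_{L_\ell}\big\|_1+\big\|(U_{\ell,z}\beta^z)_{RAK'_{\ell+z}}-\beta^z_{RA}\otimes\pi_{K'_{\ell+z}}\big\|_1\le\frac{\delta^2}{2z_0+1}. \tag{18}
$$

*Superposition.* Let $L$ and $K'$ be the direct sums of the spaces just used. Let $Q$ consist of $Q_0$ and a register holding $(\ell,z)$. Its size is as claimed. With $\Pi_z$ the spectral projectors of $Z$, define

$$
U=\frac1{\sqrt N}\sum_{\ell,z}|\ell,z\rangle\otimes U_{\ell,z}\Pi_z,\qquad\omega_L=\frac1N\sum_\ell\pi_{L_\ell},\qquad\vartheta_{K'}=\frac1N\sum_\ell\pi_{K'_\ell}.
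$$

The map $U$ is an isometry from $M$ to $QLK'$. Tracing out $Q$ removes all cross terms in $(\ell,z)$. Shifting the levels of $\vartheta$ by $z$ changes it by at most $2z_0/N\le\delta^2$ in trace norm. Eq. (18) therefore gives

$$
\|(U\alpha)_{RBL}-\alpha_{RB}\otimes\omega_L\|_1\le\delta^2,\qquad\|(U\beta)_{RAK'}-\beta_{RA}\otimes\vartheta_{K'}\|_1\le2\delta^2.
$$

By the triangle inequality for the Bures distance,

$$
b\big((U\chi)_{RBL},\psi_{RB}\otimes\omega_L\big)\le3\delta,\qquad b\big((U\chi)_{RAK'},\psi_{RA}\otimes\vartheta_{K'}\big)\le4\delta.
$$

*Protocol.* The parties share a purification of $\omega_L$. By Uhlmann's theorem, Alice has a channel to $AQK'$ that brings the joint state within purified distance $3\delta$ of $U\chi$. She sends $Q$. By Uhlmann's theorem again, Bob has a channel on $QBL$ that takes $U\chi$ to within $4\delta$ of $\psi$ tensored with a purification of $\vartheta_{K'}$. The total error is at most $7\delta$.

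If $Z$ equals a constant $z$, use a single value of $\ell$ and take $\vartheta_{K'}=\pi_{K'_{\ell+z}}$. The protocol then consumes $\phi_{2^\ell}$ and returns $\phi_{2^{\ell+z}}$. ∎

## Appendix B: Full-rank states

**Proof of Lemma III.3.** A vector in $\operatorname{supp}\psi_{RA}\otimes B$ has the form $F\psi$ for a linear map $F:CB\to B$. A vector in $\operatorname{supp}\psi_{RB}\otimes A$ has the form $F'\psi$ for a linear map $F':AC\to A$. Since $\psi_{ACB}$ has full rank, equality of the two vectors implies $1_A\otimes F=F'\otimes1_B$. This forces $F=\langle v|\otimes1_B$ for a vector $v\in C$. Hence $\mathcal H_0=\operatorname{supp}\psi_{RAB}$.

Every operator on $\mathcal H_0$ thus has the form $\operatorname{Tr}_C(T_C|\psi\rangle\langle\psi|)$. If its partial trace over $B$ vanishes, then $\psi_{CB}^{1/2}T_C\psi_{CB}^{1/2}=0$, and so $T_C=0$. This proves rigidity.

In Schmidt bases across $RAB:C$, we have $\delta(O)=\psi_C^{1/2}\,\bar O_0^{\mathsf T}\,\psi_C^{1/2}$. This gives the first formula in Eq. (6) and the statement about commutation. It also shows that $\delta(O)$ determines $\bar O_0$.

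In the definition of $J_{RA}$ we may restrict to observables on $\operatorname{supp}\psi_{RA}$. Indeed, compressing to that support preserves $O'_0$ and does not increase the variance. The Schmidt decomposition across $RA:CB$ identifies such centered observables $O'$ with the traceless Hermitian operators $\hat\delta=\operatorname{Tr}_{RA}(O'|\psi\rangle\langle\psi|)$. Under this identification, $\operatorname{Var}_\psi O'=\operatorname{Tr}(\hat\delta^{\,2}\psi_{CB}^{-1})$ and $\delta(O')=\operatorname{Tr}_B\hat\delta$. The second formula follows. ∎

**Proof of Proposition III.5.** We use the identity

$$
\delta(X)=\operatorname{Tr}_A(H\psi_{AC}),\qquad H=\log\psi_A-\log\psi_{AC}-S(C|A),
$$

and its counterpart for $Y$.

*Case 1.* Let $O$ be $X$, $Y$ or $X+Y$. Then $\delta(O)$ is diagonal. The choice $\hat\delta=\delta(O)\psi_C^{-1}\psi_{CB}$ gives $J_{RA}(O)\le\operatorname{Var}_\psi O_0$. This proves Eq. (8) and both conditions of Theorem IV.2. The diagonal entries of $\delta(X)\psi_C^{-1}$ are $\mathbb E[x|c]-\mathbb Ex$, and similarly for $Y$. This gives Eq. (16).

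*Case 2.* The operators $\delta(X)$ and $\delta(Y)$ are invariant and traceless, so they vanish by Schur's lemma. Hence $\bar X_0=\bar Y_0=0$. Again Eq. (8) and both conditions of Theorem IV.2 hold.

*Case 3.* By Eq. (6), all quantities in Eq. (8) are continuous on full-rank states. The strict inequalities therefore define an open set. To see that it is nonempty, take

$$
\psi_{ACB}\propto1+\eta\,T_A\otimes T_C+\eta\,T_C\otimes T_B,
$$

with nonzero traceless Hermitian operators $T_A,T_B,T_C$. As $\eta\to0$, both conditional entropy variances are of exact order $\eta^2$. On the other hand, $\delta(X)$ and $\delta(Y)$ are $O(\eta^2)$, so the left sides of Eq. (8) are $O(\eta^4)$.

*Random states.* The state $\psi_{ACB}$ has full rank almost surely. All asymptotic statements below hold in probability. Put $d=|AC|$ and write $\psi_{AC}=(1+\Delta)/d$. This is a normalized Wishart matrix with aspect ratio $d/|RB|\le|B|^{-2}$. Standard singular value bounds [24] give $\|\Delta\|_\infty\to0$.

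For an operator $T$ on $AC$, let $|T|^2=\operatorname{Tr}(T^\dagger T)/d$. Let $T_A$ and $T_C$ now denote the orthogonal projections of $T$ onto the operators that act only on $A$ and only on $C$, respectively.

Conditionally on its spectrum, $\Delta$ is a Haar-random conjugate of a fixed traceless matrix. The unitary group acts irreducibly on traceless Hermitian matrices, so

$$
\mathbb E\,|\Delta_C|^2=\frac{|C|^2-1}{d^2-1}|\Delta|^2\le\frac{|\Delta|^2}{|A|^2},\qquad\mathbb E\,|\Delta_A|^2=\frac{|A|^2-1}{d^2-1}|\Delta|^2\le\frac{|\Delta|^2}4.
$$

Thus $|\Delta_C|=o(|\Delta|)$. The ratio $|\Delta_A|/|\Delta|$ is a 2-Lipschitz function of the conjugating unitary in Hilbert–Schmidt norm. By concentration on the unitary group [24], it is at most $\frac34$ with probability $1-e^{-cd}$.

Expanding the logarithms gives

$$
\big|(\ln2)H-(\Delta_A-\Delta)\big|=O(\|\Delta\|_\infty|\Delta|)=o(|\Delta|).
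$$

It follows that $V(C|A)=(1+o(1))|H|^2\ge c|\Delta|^2$. Since $(\Delta_A)_C=0$, Eq. (6) also gives

$$
\operatorname{Var}_\psi X_0=(1+o(1))\,\big|\big(H(1+\Delta)\big)_C\big|^2=o(|\Delta|^2).
$$

Hence $\operatorname{Var}_\psi X_0/V(C|A)\to0$. The same argument applies to $Y$. It also shows that $\psi_{CB}\ge(1-o(1))\,\psi_C\otimes\pi_B$. Eq. (8) now follows from Eq. (7). ∎
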